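\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\mB}{\mathbf B}
\newcommand{\mC}{\mathbf C}
\newcommand{\mQ}{\mathbf Q}
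\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\umd}{\operatorname{umd}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}#1\end{minipage}}\end{center}}

\title{First-order algorithms for biaffine robust optimization\\ and bilinear games via unconditional martingale differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust optimization problems with biaffine constraints can be solved by first-order methods at the rate $O(1/N)$, but for boxes and budgeted sets the known constants grow polynomially with the dimension. We show that this growth can be avoided. To each compact convex set we attach a number $\beta$, which is at most the unconditional martingale difference (UMD) constant of its norm. For bilinear games on $X\times U$ there exists a deterministic method whose duality gap after $N$ pairs of matrix-vector products is $O(\beta(X)\beta(U)/N)$, relative to the range of the payoff. The UMD constant is dimension-free for $\ell_p$ balls with fixed $1<p<\infty$. Intersecting symmetric sets, or lifting the uncertainty sets in the Lagrangian, increases it by only a logarithmic factor. For robust problems whose sets are described by $\ell_1$, $\ell_2$ and $\ell_\infty$ constraints with a common center, we give an explicit single-loop algorithm, based on exact Bregman projections, with rate $O(1/N)$ up to polylogarithmic factors. Finally, when both constants are at most of order $\sqrt N$, the bound $\beta(X)\beta(U)/N$ is optimal in the worst case over such sets, even for randomized methods.
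\end{abstract}

\section{Introduction}
A robust optimization (RO) model asks for a decision that stays feasible for all values of the uncertain parameters in prescribed sets \cite{BEN}. We study its basic case,
\begin{equation}\label{eq:RO}
\min_{\bx\in X}\ \bc^\top\bx\qquad\text{s.t.}\qquad f_i(\bx):=\max_{\bz_i\in Z^i}g_i(\bx,\bz_i)\le0,\quad i\in[m],
\end{equation}
in which every $g_i$ is affine in each of its two arguments.

\medskip\noindent{\bf Standard methods.}
Robust counterparts and cutting planes become expensive on large instances. This led to methods based on online learning \cite{BHKM,HK}, which take about $1/\epsilon^2$ iterations. Postek and Shtern \cite{PS} use the lifting $\bz_i\mapsto(\lambda_i\bz_i,\lambda_i)$ to turn the Lagrangian of \eqref{eq:RO} into a bilinear game. They solve this game by the Chambolle--Pock (CP) algorithm \cite{CP} in $O(1/\epsilon)$ iterations. The same order was later obtained for smooth constraints \cite{YLY}, and it cannot be improved on Euclidean balls \cite{Nem92,OX}.

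\medskip\noindent{\bf Need for a different geometry.}
The constant in the CP bound is a spectral norm times two Euclidean diameters. It can be far larger than any value the constraints take. For the constraints $x_i\le0$ on the cube $[-1,1]^n$, it is already of order $\sqrt n$. When $Z^i$ is an intersection, the bound of \cite{PS} also grows with the reciprocal of the radius of a ball inscribed in $Z^i$.

The usual remedy is to equip each set with a function of small range that is strongly convex in the norm of that set \cite{Nem04,Nes05}. Boxes admit no such function: if a function is $1$-strongly convex in the $\ell_\infty$ norm, it varies by at least $n/2$ on the cube. Sherman \cite{She} overcame this barrier for a box playing against a simplex, with a joint regularizer built from the absolute values of the matrix entries. Related constructions are known for a few other pairs of sets (Table~\ref{tab}). To our knowledge, none covers a box of decisions with general ellipsoidal, box or budgeted uncertainty, and no general condition explaining these successes was known.

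\begin{table}[ht]
\centering\small
\caption{Matrix-vector products for bilinear games, up to logarithmic factors.}\label{tab}
\begin{tabular}{lll}
\toprule
Sets & Products & Source\\
\midrule
Both have strongly convex functions of small range & $1/\epsilon$ & \cite{Nem04,Nes05,CP}\\
Simplex or Euclidean ball against a simplex & $\epsilon^{-2/3}$ & \cite{KOS}, optimal by \cite{KS}\\
Box against a simplex or a spectraplex$^*$ & $1/\epsilon$ & \cite{She,JT}\\
$\ell_{1,\infty}$ regression$^*$ & $1/\epsilon$ & \cite{CGS}\\
\midrule
Any compact convex $X$ and $U$ & $\beta(X)\beta(U)/\epsilon$ & Theorem~\ref{thm:general}\\
Problem \eqref{eq:RO} with standard sets (Definition~\ref{def:standard}) & $1/\epsilon$ & Theorem~\ref{thm:explicit}\\
\bottomrule
\multicolumn{3}{l}{$^*$ These methods also use absolute values of the data.}
\end{tabular}
\end{table}

\noindent{\bf Research questions.}
\begin{enumerate}
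\item \emph{Which property of two convex sets guarantees the rate $O(1/\epsilon)$, when the error is measured against the range of the payoff?}
\item \emph{Do the sets used in RO keep this property under intersection and lifting, and can a simple method exploit it?}
\end{enumerate}

\noindent{\bf Contribution.}
Our answer to the first question is a martingale property. Take a martingale that stays in a set $S$, and multiply its increments by independent random signs. The constant $\beta(S)$ measures how large their sum can be in the norm of $S$. We prove that some deterministic method reaches the relative gap
\[
\frac{1+\beta(X)\beta(U)}{N}
\]
with $N$ pairs of matrix-vector products (Theorem~\ref{thm:general}). No strong convexity is needed. For example, the rate is $O(1/N)$ with no dependence on the dimension for an $\ell_p$ ball against an $\ell_q$ ball, for all fixed $p,q\in(1,\infty)$. Boxes and spectral-norm balls cost one logarithm each. So does each round of intersections, products, Minkowski sums or convex hulls of symmetric sets, and so does the lifting of \cite{PS} (Proposition~\ref{prop:calculus}). This is an existence theorem, and it counts only matrix-vector products.

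For the second question we give an explicit algorithm. It applies to boxes, simplices, ellipsoids, budgeted sets and intersections of concentric ellipsoids, among others. It is the CP iteration with a separate, self-tuning step size for every inequality in the description of each set. Its relative gap is $O(\ln^7(2DN)/N)$, where $D$ bounds $m$ and the sizes of the descriptions (Theorem~\ref{thm:explicit}). It needs no spectral norm, no inscribed ball and no projection onto a lifted cone.

We also show that the product $\beta(X)\beta(U)/N$ is the right worst-case quantity. For all $a,b\in[1,\sqrt N]$ there are sets with constants $O(a)$ and $O(b)$ on which every randomized method has error $\Omega(ab/N)$ (Theorem~\ref{thm:lower}). Particular pairs of sets can be easier, as the second row of Table~\ref{tab} shows.

\medskip\noindent{\bf Earlier ideas used here.}
Foster, Rakhlin and Sridharan \cite{FRS} brought UMD spaces into online learning, to bound regret by a Rademacher average of the \emph{losses}. We instead bound a Rademacher average of the \emph{movements of the iterates}. The passage from a worst-case game to a posterior-mean martingale follows \cite{AABR,ZL}. Step sizes driven by the movement of the iterates appear in \cite{BL} and, coordinate by coordinate, in \cite{ENV}. The use of increasing step sizes to create negative regret comes from \cite{ALNS}. Our separate updates of $\bz_i$ and $\lambda_i$ are as in \cite{FKS,YLY}.

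\medskip\noindent{\bf Paper structure.}
Section~\ref{sec:setting} sets up the game and defines $\beta$. Section~\ref{sec:alg} states the algorithms and their guarantees, which Section~\ref{sec:conv} derives from one common inequality. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes. Two auxiliary proofs are in the Appendix.

\medskip\noindent{\bf Notation.}
Vectors and matrices are bold, and $[k]=\{1,\dots,k\}$. For a compact convex set $S$, the norm on $\operatorname{span}(S-S)$ with unit ball $S-S$ is written $\|\cdot\|_S$. The $\sigma_t$ are independent uniform signs. The letter $C$ denotes absolute constants.

\section{Problem setting and assumptions}\label{sec:setting}
\subsection{The lifted saddle point problem}
Write $g_i(\bx,\bz_i)=\bx^\top\mQ_i\bz_i+\bd_i^\top\bx+\bq_i^\top\bz_i+\gamma_i$.

\begin{assumption}\label{a:sets}
The sets $X$ and $Z^i$ are compact and convex, $X$ is not a single point, and $\mathbf 0\in Z^i$. Problem \eqref{eq:RO} is feasible, with optimal value $\OPT$.
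\end{assumption}

\begin{assumption}\label{a:scale}
We have $|g_i|\le1$ on $X\times Z^i$, and $\bc^\top\bx$ varies by at most $1$ on $X$.
\end{assumption}

Assumption~\ref{a:scale} only fixes the units, since each function can be rescaled separately. Let $\Delta=\{\blam\in\R^m_+:\sum_i\lambda_i\le1\}$, and define the lifted set
\begin{equation}\label{eq:U}
U=\bigl\{\bu=(\lambda_i\bz_i,\lambda_i)_{i\in[m]}:\ \blam\in\Delta,\ \bz_i\in Z^i\bigr\}.
\end{equation}
It is compact and convex. Let $\mB$ consist of the blocks $[\mQ_i\ \ \bd_i]$, and $\bq$ of the blocks $(\bq_i,\gamma_i)$. Then $\sum_i\lambda_ig_i(\bx,\bz_i)=\bx^\top\mB\bu+\bq^\top\bu$. As in \cite{PS}, we arrive at a game
\begin{equation}\label{eq:game}
\min_{\bx\in X}\max_{\bu\in U}\ L(\bx,\bu),\qquad L(\bx,\bu):=\bb^\top\bx+\bx^\top\mB\bu+\bq^\top\bu,
\end{equation}
where $\bb=\alpha\bc$ for some $\alpha\in[0,1]$. We call it the \emph{lifted game}. We also consider \eqref{eq:game} for arbitrary compact convex sets and arbitrary data. Its duality gap and its range are
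\[
\Gap(\bar\bx,\bar\bu)=\max_{\bu\in U}L(\bar\bx,\bu)-\min_{\bx\in X}L(\bx,\bar\bu),\qquad
\omega=\max\{\bx^\top\mB\bu:\ \bx\in X-X,\ \bu\in U-U\}.
\]
Both are invariant under affine changes of variables. In the lifted game $\omega\le4$, by Assumption~\ref{a:scale}. A bound on the gap gives the following guarantees for the robust problem.

\begin{proposition}\label{prop:convert}
Let Assumptions~\ref{a:sets} and~\ref{a:scale} hold, and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Suppose that \eqref{eq:RO} has a Lagrange multiplier $\blam^*$, and let $\bb=\bc/\Lambda$ with $\Lambda\ge\max\{1,2\|\blam^*\|_1\}$. If $\Gap(\bar\bx,\bar\bu)\le\epsilon$, then $\max_if_i(\bar\bx)\le2\epsilon$ and $|\bc^\top\bar\bx-\OPT|\le\Lambda\epsilon$.
\item[(ii)] With no assumption on multipliers, one can find $\bar\bx\in X$ with $\max_if_i(\bar\bx)\le\epsilon$ and $\bc^\top\bar\bx\le\OPT+\epsilon$ by solving $1+\lceil\log_2(2/\epsilon)\rceil$ lifted games, each with one extra certain constraint, to gap $\epsilon/2$.
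\end{itemize}
\end{proposition}

\subsection{The martingale constant of a set}
\begin{definition}
The \emph{signed length} of a path $\bw^0,\dots,\bw^N$ in a compact convex set $S$ is
\[
\rho_S=\Bigl(\E_\sigma\Bigl\|\sum_{t=1}^N\sigma_t(\bw^t-\bw^{t-1})\Bigr\|_S^2\Bigr)^{1/2}.
\]
The constant $\beta(S)$ is the supremum of $(\E\rho_S^2)^{1/2}$ over all $N$ and all $S$-valued martingales $\bw^0,\dots,\bw^N$ on finite probability spaces.
\end{definition}

Let $\umd(S)$ be the UMD constant of $\|\cdot\|_S$. It is the least $u\ge1$ such that
$\E\|\sum_t\pm\bd^t\|_S^2\le u^2\,\E\|\sum_t\bd^t\|_S^2$
for all martingale difference sequences $(\bd^t)$ and all fixed signs \cite[Chapter 4]{HNVW}. Since $\|\bw^N-\bw^0\|_S\le1$, we have
\[
\beta(S)\le\umd(S)<\infty.
\]
Also, $\beta(S)\ge1/2$ unless $S$ is a point. Known facts about UMD spaces give the following calculus.

\begin{proposition}\label{prop:calculus}
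\begin{itemize}
\item[(i)] Ellipsoids have $\umd=1$. The $\ell_p$ ball in $\R^n$ has $\umd\le C\min\{p^*,\ln 2n\}$, where $p^*=\max\{p,p/(p-1)\}$. The spectral-norm and nuclear-norm balls of $n\times n$ matrices have $\umd\le C\ln2n$.
\item[(ii)] Let $S_1,\dots,S_K$ be symmetric about the origin. Their product, their intersection, their Minkowski sum and the convex hull of their union all have $\umd\le C\ln(2K)\max_k\umd(S_k)$. Taking a linear image does not increase $\umd$.
\item[(iii)] The lifted set \eqref{eq:U} has $\umd(U)\le C\ln(2m)\max_i\umd(Z^i)$.
\end{itemize}
\end{proposition}

\section{Algorithms for the saddle point problem}\label{sec:alg}
\subsection{The Chambolle--Pock scheme with response rules}
A \emph{response rule} on $S$ chooses a point $\bw^0\in S$. For $t=1,\dots,N$ it then receives a loss vector $\bl^t$ and chooses $\bw^t\in S$ as a function of $\bl^1,\dots,\bl^t$. The rule thus sees each loss \emph{before} it responds. Its regret is
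\[
\Reg_S=\max_{\bw\in S}\sum_{t=1}^N(\bl^t)^\top(\bw^t-\bw).
\]
The projected gradient step is one such rule. With that choice, the following scheme is the CP algorithm.

\algbox{\textbf{CP with response rules}\\
\textbf{Input:} a response rule on $X$, a response rule on $U$, and $N\in\mathbb N$.\\
\textbf{Initialization:} take $\bx^0$ and $\bu^0$ from the rules, and set $\bx^{-1}=\bx^0$.\\
\textbf{General step:} for $t\in[N]$,
\begin{align*}
\tilde\bx^t&=2\bx^{t-1}-\bx^{t-2},\\
\bu^t&=\text{the response on $U$ to the loss }-(\mB^\top\tilde\bx^t+\bq),\\
\bx^t&=\text{the response on $X$ to the loss }\mB\bu^t+\bb.
\end{align*}
\textbf{Output:} $\bar\bx^N=\frac1N\sum_{t=1}^N\bx^t$ and $\bar\bu^N=\frac1N\sum_{t=1}^N\bu^t$.}

Each iteration uses one product with $\mB$ and one with $\mB^\top$. The matrix is not accessed in any other way.

\begin{theorem}\label{thm:general}
Let $X$ and $U$ be compact convex sets, neither of them a single point. Let $N\in\mathbb N$ and $\bar\omega>0$. There exist deterministic response rules, depending only on $X,U,N,\bar\omega$, such that for every game \eqref{eq:game} with $\omega\le\bar\omega$,
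\[
\Gap(\bar\bx^N,\bar\bu^N)\le\frac{\bar\omega\,\bigl(1+\beta(X)\beta(U)\bigr)}{N}.
\]
\end{theorem}

Proposition~\ref{prop:calculus}(iii) and the bound $\omega\le4$ give the consequence for RO.

\begin{corollary}
Under Assumptions~\ref{a:sets} and~\ref{a:scale}, there exist deterministic response rules for the lifted game with
\[
\Gap(\bar\bx^N,\bar\bu^N)\le \frac{C\ln(2m)\,\umd(X)\,\max_i\umd(Z^i)}{N}.
\]
\end{corollary}

\subsection{An explicit algorithm for standard sets}
\begin{definition}\label{def:standard}
A compact convex set $S$ is \emph{standard of size at most $D$} if we are given matrices $\mC_1,\dots,\mC_K$, with at most $D$ rows in total, and exponents $p_k\in\{1,2\}$ such that
\[
\tfrac12\|\bw\|_S\le\max_{k\in[K]}\|\mC_k\bw\|_{p_k}\le\|\bw\|_S\qquad\text{for all }\bw\in\operatorname{span}(S-S).
\]
\end{definition}

Every bounded set $\{\bw:\|\mathbf A_k\bw\|_{p_k}\le1,\ k\in[K]\}$ is standard, with $\mC_k=\mathbf A_k/2$. An $\ell_\infty$ constraint is entered as one constraint per row. This covers boxes, symmetric polytopes given by inequalities, intersections of concentric ellipsoids, and the budgeted set $\{\bz:\|\bz\|_\infty\le1,\ \|\bz\|_1\le\Gamma\}$. Translates and products of standard sets are standard. The probability simplex and $\Delta$ are standard, with the single matrix $\mathbf I/2$ and $p_1=1$.

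We now describe a response rule on a standard set, started from any $\bw^0\in S$. Let $y_{kj}(\bw)$ be the $j$th entry of $\mC_k(\bw-\bw^0)$. For $s>0$ define
\[
h_s(r)=\begin{cases}r^2/(2s),&|r|\le s,\\ |r|\ln(|r|/s)+s/2,&|r|>s.\end{cases}
\]
Since $h_s''(r)=1/\max\{s,|r|\}$, the Bregman divergence of $h_s$ is
\begin{equation}\label{eq:v}
v_s(a,b)=h_s(a)-h_s(b)-h_s'(b)(a-b)=\int_{\min\{a,b\}}^{\max\{a,b\}}\frac{|a-r|}{\max\{s,|r|\}}\,dr.
\end{equation}
Each row $j$ of a matrix with $p_k=1$ carries a threshold $s_{kj}$. Given the current thresholds, set
\[
V_k(\bw,\bw')=\begin{cases}\|\mC_k(\bw-\bw')\|_2^2,&p_k=2,\\ \sum_jv_{s_{kj}}\bigl(y_{kj}(\bw),y_{kj}(\bw')\bigr),&p_k=1.\end{cases}
\]

\algbox{\textbf{SR: self-tuning response rule}\\
\textbf{Initialization:} $H=3+2\ln D$, weights $\theta_k=1/(KH)$, counters $a_k=0$, thresholds $s_{kj}=1/D$.\\
\textbf{General step:} on receiving $\bl^t$, respond with
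\[
\bw^t\in\arg\min_{\bw\in S}\Bigl\{(\bl^t)^\top\bw+\sum_k\theta_kV_k(\bw,\bw^{t-1})\Bigr\}.
\]
Then do the following for each $k\in[K]$, in this order.
\begin{enumerate}
\item Add $V_k(\bw^t,\bw^{t-1})$ to $a_k$.
\item If $p_k=1$, then for each $j$ with $|y_{kj}(\bw^t)|\ge2s_{kj}$, reset $s_{kj}=|y_{kj}(\bw^t)|$ and add $s_{kj}/25$ to $a_k$.
\item If $a_k\ge4H$, double $\theta_k$ and set $a_k=0$.
\end{enumerate}}

For the robust problem we run $m+2$ copies of SR.

\algbox{\textbf{STCP: self-tuning CP algorithm for problem \eqref{eq:RO}}\\
\textbf{Initialization:} any $\bx^0=\bx^{-1}\in X$, $\bz_i^0=\mathbf 0$ for $i\in[m]$, and $\blam^0=\mathbf 0$.\\
\textbf{General step:} for $t\in[N]$, with $\tilde\bx^t=2\bx^{t-1}-\bx^{t-2}$,
\begin{align*}
\bz_i^t&=\text{the SR response on $Z^i$ to }-(\mQ_i^\top\tilde\bx^t+\bq_i),\qquad i\in[m],\\
\blam^t&=\text{the SR response on $\Delta$ to }-\bigl(g_i(\tilde\bx^t,\bz_i^t)\bigr)_{i\in[m]},\\
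\bx^t&=\text{the SR response on $X$ to }\mB\bu^t+\bb,\quad\text{where }\bu^t=(\lambda_i^t\bz_i^t,\lambda_i^t)_{i\in[m]}.
\end{align*}}

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{a:sets} and~\ref{a:scale} hold. Suppose that $X$ and all the $Z^i$ are standard of size at most $D$, where $D\ge m$. Then, for every $N$, the averages of the STCP iterates satisfy
\[
\Gap(\bar\bx^N,\bar\bu^N)\le\frac{C\ln^7(2DN)}{N}.
\]
\end{theorem}

By Proposition~\ref{prop:convert}(i), a single run gives feasibility and optimality guarantees when a bound on the multipliers is known. By part (ii), an $\epsilon$-feasible and $\epsilon$-optimal point can be found in $\epsilon^{-1}\operatorname{polylog}(D/\epsilon)$ iterations without a Slater point.

\subsection{Computing the responses}
We assume that the minimization in SR is done exactly, as is usual for projections. It involves only the set $S$ and the current loss. On a box, SR is a projected gradient step with one step size per coordinate. That step size is halved whenever the coordinate has accumulated a fixed amount of squared movement. On an intersection of an $\ell_\infty$ ball, an $\ell_2$ ball and an $\ell_1$ ball, the objective is separable and only two constraints couple the coordinates, so the step reduces to a search for two multipliers. For general matrices $\mC_k$, the step is a general convex program over $S$.

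\section{Convergence results}\label{sec:conv}
\subsection{A bound for all response rules}
The classical analysis bounds the interaction of the two players separately in each iteration, which is where it needs strong convexity. Since $\mB$ is the same in all iterations, we can bound the whole sum at once.

\begin{lemma}\label{lem:main}
Let $\rho_X$ and $\rho_U$ be the signed lengths of the paths $\bx^0,\dots,\bx^N$ and $\bu^0,\dots,\bu^N$ produced by CP with any response rules. Then
\[
N\Gap(\bar\bx^N,\bar\bu^N)\le\Reg_X+\Reg_U+\omega+\omega\rho_X\rho_U.
\]
\end{lemma}

\begin{proof}
Let $\bd^t=\bx^t-\bx^{t-1}$ and $\be^t=\bu^t-\bu^{t-1}$. Then $\bd^0=\mathbf 0$ and $\bx^t-\tilde\bx^t=\bd^t-\bd^{t-1}$. For any $(\bx,\bu)\in X\times U$,
\begin{align*}
N\bigl(L(\bar\bx^N,\bu)-L(\bx,\bar\bu^N)\bigr)
&=\sum_{t=1}^N(\mB\bu^t+\bb)^\top(\bx^t-\bx)+\sum_{t=1}^N(\mB^\top\bx^t+\bq)^\top(\bu-\bu^t)\\
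&\le\Reg_X+\Reg_U+\sum_{t=1}^N(\bd^t-\bd^{t-1})^\top\mB(\bu-\bu^t)\\
&=\Reg_X+\Reg_U+(\bd^N)^\top\mB(\bu-\bu^N)+\sum_{t=1}^{N-1}(\bd^t)^\top\mB\be^{t+1}.
\end{align*}
The third term is at most $\omega$. For the last term, take independent signs $\sigma_0,\dots,\sigma_N$. Then
\[
\sum_{t=1}^{N-1}(\bd^t)^\top\mB\be^{t+1}
=\E\Bigl[\Bigl(\sum_{t=1}^N\sigma_t\bd^t\Bigr)^{\!\top}\mB\Bigl(\sum_{t=1}^N\sigma_{t-1}\be^t\Bigr)\Bigr]\le\omega\rho_X\rho_U,
\]
by the inequality $\bd^\top\mB\be\le\omega\|\bd\|_X\|\be\|_U$ and Cauchy--Schwarz.
\end{proof}

It remains to find rules with small regret and small signed length. This is a question about one set at a time, and it does not involve $\mB$.

\subsection{General sets}
\begin{proposition}\label{prop:exist}
For every compact convex set $S$, every $N$ and every $\theta>0$, there is a deterministic response r such that, for all loss sequences,
\[
\Reg_S+\theta\rho_S^2\le\theta\beta(S)^2.
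\]
\end{proposition}

\begin{proof}
A rule $r$ assigns a point of $S$ to every sequence of at most $N$ losses. The set of rules is therefore a product of copies of $S$, and it is compact by Tychonoff's theorem. For a tuple $\xi=(\bl^1,\dots,\bl^N,\bw)$ with $\bw\in S$, let
\[
F_\xi(r)=\sum_{t=1}^N(\bl^t)^\top(\bw^t-\bw)+\theta\rho_S^2-\theta\beta(S)^2,
\]
where $\bw^0,\dots,\bw^N$ are the responses of $r$. The function $F_\xi$ depends on $N+1$ coordinates of $r$, and it is continuous and convex in them. We need a rule with $F_\xi(r)\le0$ for all $\xi$. By compactness, it suffices to find one for each finite family $I$ of tuples.

For such a family only finitely many coordinates of $r$ matter. The minimax theorem gives
\[
\min_r\max_{\xi\in I}F_\xi(r)=\max_\mu\min_r\E_{\xi\sim\mu}F_\xi(r),
\]
where $\mu$ ranges over the distributions on $I$. Given $\mu$, consider the rule
\[
\bw^t=\E_\mu[\bw\mid\bl^1,\dots,\bl^t],
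\]
defined arbitrarily on histories of probability zero. Its responses form an $S$-valued martingale, so $\E_\mu\rho_S^2\le\beta(S)^2$. Conditioning on $\bl^1,\dots,\bl^t$ shows that $\E_\mu(\bl^t)^\top(\bw^t-\bw)=0$. Hence the minimax value is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Use Proposition~\ref{prop:exist} on $X$ and on $U$, with
\[
\theta_X=\frac{\bar\omega\beta(U)}{2\beta(X)},\qquad\theta_U=\frac{\bar\omega\beta(X)}{2\beta(U)}.
\]
Then $\omega\rho_X\rho_U\le\theta_X\rho_X^2+\theta_U\rho_U^2$. Lemma~\ref{lem:main} gives
\[
N\Gap(\bar\bx^N,\bar\bu^N)\le\bar\omega+\theta_X\beta(X)^2+\theta_U\beta(U)^2=\bar\omega\bigl(1+\beta(X)\beta(U)\bigr).\qedhere
\]
\end{proof}

\subsection{Standard sets}
Let $S$ be standard of size at most $D$. For vectors $\bd^1,\dots,\bd^N$ in $\operatorname{span}(S-S)$, define the seminorm
\[
\sq\bigl((\bd^t)_t\bigr)=\max_k\Bigl\|\Bigl(\sum_t(\mC_k\bd^t)^2\Bigr)^{1/2}\Bigr\|_{p_k},
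\]
where the squares and the square root are taken entrywise. Let $r=2+\ln D$ and $\by=\sum_t\sigma_t\bd^t$. Minkowski's inequality, which applies because $r\ge p_k$, and Khintchine's inequality give $(\E\|\mC_k\by\|_{p_k}^r)^{1/r}\le\sqrt r\,\sq((\bd^t)_t)$. We sum the $r$th powers over $k$ and use $K^{1/r}\le e$ to obtain
\begin{equation}\label{eq:khin}
\Bigl(\E\Bigl\|\sum_t\sigma_t\bd^t\Bigr\|_S^2\Bigr)^{1/2}\le2e\sqrt{2+\ln D}\ \sq\bigl((\bd^t)_t\bigr).
\end{equation}

\begin{proposition}\label{prop:SR}
Suppose that $\sum_{t=1}^N\max_{\bw,\bw'\in S}(\bl^t)^\top(\bw-\bw')\le G$, and let $A=5H\log_2(4D(G+1))$. Then SR satisfies
\begin{itemize}
\item[(i)] $\Reg_S\le1$;
\item[(ii)] $\sum_j\max_{t\le N}|y_{kj}(\bw^t)|\le52A$ for every $k$ with $p_k=1$;
\item[(iii)] $\sq\bigl((\bw^t-\bw^{t-1})_t\bigr)\le11A$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\theta_k^t$ and $V_k^t$ be the weight and the divergence used to compute $\bw^t$. The \emph{activity} of $k$ in a set of rounds is the total amount added to $a_k$ in those rounds. An \emph{epoch} of $k$ is a maximal interval of rounds in which $\theta_k^t$ is constant.

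All $y_{kj}(\bw)$ lie in $[-1,1]$, so all thresholds lie in $[1/D,1]$. For $a,b\in[-1,1]$ and such a threshold $s$, formula \eqref{eq:v} gives $v_s(a,b)\le(2+2\ln D)|a-b|$. Hence, for either value of $p_k$,
\begin{equation}\label{eq:range}
0\le V_k^t\le H-1\quad\text{on }S\times S.
\end{equation}
In particular, the activity of a single round is at most $H$.

\emph{Contribution of one epoch.}
Fix $\bw\in S$. The optimality condition for $\bw^t$ and the three-point identity for Bregman divergences give
\begin{equation}\label{eq:three}
(\bl^t)^\top(\bw^t-\bw)\le\sum_k\theta_k^t\bigl[V_k^t(\bw,\bw^{t-1})-V_k^t(\bw,\bw^t)-V_k^t(\bw^t,\bw^{t-1})\bigr].
\end{equation}
By telescoping and \eqref{eq:range}, the sum of the $k$th bracket over an epoch $I$ of $k$ is at most
\begin{equation}\label{eq:epoch}
H-1-\sum_{t\in I}V_k^t(\bw^t,\bw^{t-1})-\sum_{t\in I}\bigl(V_k^t-V_k^{t+1}\bigr)(\bw,\bw^t).
\end{equation}
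If $p_k=2$, the last sum vanishes. Let $p_k=1$, and suppose that $s_{kj}$ is reset in round $t$ from $s$ to $s'\ge2s$. Put $a=y_{kj}(\bw)$ and $b=y_{kj}(\bw^t)$, so that $|b|=s'$. This reset contributes $v_s(a,b)-v_{s'}(a,b)\ge0$ to the last sum. If $s'\ge4|a|$, then \eqref{eq:v} gives the stronger bound
\[
v_s(a,b)-v_{s'}(a,b)\ge\frac{s'}4\int_{s'/2}^{s'}\Bigl(\frac1r-\frac1{s'}\Bigr)dr=\frac{s'}4\Bigl(\ln2-\frac12\Bigr)\ge\frac{s'}{25}.
\]
The new values $s'<4|a|$ of this threshold sum to at most $8|a|$, because it at least doubles at each reset. Moreover, $\sum_j|y_{kj}(\bw)|\le1$. So the last sum in \eqref{eq:epoch} is at least the amount added to $a_k$ by resets during $I$, minus $8/25$. In both cases, \eqref{eq:epoch} is at most $H$ minus the activity of the epoch.

\emph{Regret and total activity.}
Every epoch except the last has activity at least $4H$. If its weight is $\theta$, it contributes at most $-3H\theta$ to the sum of \eqref{eq:three} over $t$. The last epoch contributes at most $H\theta_k^N$. Thus an index $k$ with one epoch contributes at most $1/K$. An index with more than one epoch contributes at most
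\[
H\theta_k^N-3H\theta_k^N/2=-H\theta_k^N/2.
\]
This proves (i).

The left side of \eqref{eq:three} sums to at least $-G$. Hence $H\theta_k^N/2\le G+1$ for every $k$. Since the initial weight is $1/(KH)$, each $k$ has at most $\log_2(4K(G+1))$ epochs. Each epoch has activity at most $5H$, so the total activity of $k$ is at most $A$.

\emph{Size of the path.}
If $p_k=2$, then $\sum_t\|\mC_k(\bw^t-\bw^{t-1})\|_2^2\le A$, which suffices for (iii). Let $p_k=1$, and let $\bar s_j$ be the final value of $s_{kj}$. The bound on the activity gives $\sum_j\bar s_j\le1+25A\le26A$. We also have $|y_{kj}(\bw^t)|\le2\bar s_j$ for all $t$, which proves (ii).

Write $\delta_j^t=y_{kj}(\bw^t)-y_{kj}(\bw^{t-1})$. By \eqref{eq:v}, $V_k^t(\bw^t,\bw^{t-1})\ge\sum_j(\delta_j^t)^2/(4\bar s_j)$. Cauchy--Schwarz now gives
\[
\sum_j\Bigl(\sum_t(\delta_j^t)^2\Bigr)^{1/2}\le\Bigl(\sum_j4\bar s_j\Bigr)^{1/2}\Bigl(\sum_tV_k^t(\bw^t,\bw^{t-1})\Bigr)^{1/2}\le2\sqrt{26}\,A\le11A.\qedhere
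\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The updates of the $\bz_i^t$ and of $\blam^t$ together form a response rule on $U$, so Lemma~\ref{lem:main} applies. By Assumption~\ref{a:scale}, $|g_i(\tilde\bx^t,\cdot)|\le3$ on $Z^i$, and the loss on $X$ varies by at most $3$. Thus Proposition~\ref{prop:SR} applies to all $m+2$ copies of SR with $G=6N$. With $J=\ln(2DN)$, we have $A\le CJ^2$.

We first bound the regrets. We have $\Reg_X\le1$. For any $\bu=(\lambda_i\bz_i,\lambda_i)_i\in U$, the regret bounds on the $Z^i$ and then on $\Delta$ give
\[
\sum_{t,i}\lambda_ig_i(\tilde\bx^t,\bz_i)\le1+\sum_{t,i}\lambda_ig_i(\tilde\bx^t,\bz_i^t)\le2+\sum_{t,i}\lambda_i^tg_i(\tilde\bx^t,\bz_i^t).
\]
Hence $\Reg_U\le2$.

We next bound the signed lengths. Proposition~\ref{prop:SR}(iii) and \eqref{eq:khin} give $\rho_X\le CJ^{5/2}$. Put
\[
M_i=\max_t\lambda_i^t,\qquad R_i=\Bigl(\sum_t(\lambda_i^t-\lambda_i^{t-1})^2\Bigr)^{1/2}.
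\]
Proposition~\ref{prop:SR} on $\Delta$ gives $\sum_iM_i\le104A$ and $\sum_iR_i\le22A$. Decompose
\[
\lambda_i^t\bz_i^t-\lambda_i^{t-1}\bz_i^{t-1}=\lambda_i^{t-1}(\bz_i^t-\bz_i^{t-1})+(\lambda_i^t-\lambda_i^{t-1})\bz_i^t,
\]
and apply the seminorm $\sq$ of $Z^i$ to the two sequences on the right. For the first, its value is at most $11AM_i$. For the second, an index with $p_k=2$ gives at most $R_i$, and an index with $p_k=1$ gives at most
\[
R_i\sum_j\max_t|y_{kj}(\bz_i^t)|\le52AR_i.
\]
By \eqref{eq:liftnorm} in the Appendix, $\|\cdot\|_U$ is at most the sum of the norms of the blocks. The triangle inequality and \eqref{eq:khin} therefore yield
\[
\rho_U\le\sum_i\Bigl[2e\sqrt{2+\ln D}\,(11AM_i+52AR_i)+R_i\Bigr]\le CJ^{9/2}.
\]
Since $\omega\le4$, Lemma~\ref{lem:main} gives $N\Gap(\bar\bx^N,\bar\bu^N)\le7+4\rho_X\rho_U\le CJ^7$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
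An \emph{$N$-step method} knows $X$, $U$, $\bb$ and $\bq$. It multiplies $\mB$ by at most $N$ vectors and $\mB^\top$ by at most $N$ vectors, and then outputs $\hat\bx\in X$. Its choices are arbitrary measurable functions of the earlier answers and of a random seed. Its \emph{error} is $\max_{\bu\in U}L(\hat\bx,\bu)$ minus the value of the game. This is the suboptimality in a problem with a robust objective, and it is at most the duality gap.

\begin{theorem}\label{thm:lower}
Let $N\in\mathbb N$ and $a,b\in[1,\sqrt N]$. There are symmetric convex bodies $X$ and $U$, of dimension polynomial in $N$, with $\beta(X)\le Ca$ and $\beta(U)\le Cb$, and vectors $\bb,\bq$, with the following property. For every randomized $N$-step method there is a matrix $\mB$ with $\omega\le1$ on which the error is at least $ab/(256N)$ with probability at least $3/4$.
\end{theorem}

For $a=b=\sqrt N$ the error is a constant. So on arbitrary convex sets, even randomized methods need a number of products that grows polynomially with the dimension.

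The proof uses a chain of rank-one terms, as in \cite{Nem92,KS}, hidden by Gaussian noise, as in \cite{SER}. The sets are chosen so that the chain can be scaled up by the factor $ab$.

\begin{proof}
\emph{The sets.}
Let $T=N+1$, and let $P>T^2$ be a prime to be fixed later. Index the coordinates of $\R^n$, where $n=T^3P$, by triples in $[T]\times[T^2]\times\mathbb F_P$. For a string $v\in\mathbb F_P^t$ with $t\in[T]$, let $\be(v)$ have the entry $1/T$ at the $T^2$ coordinates
\[
\Bigl(t,\ s,\ \sum_{j=1}^tv_js^{t-j}\Bigr),\qquad s\in[T^2],
\]
and zeros elsewhere. These are unit vectors. Two of them are orthogonal if their strings have different lengths, or differ only in the last symbol. Any two distinct ones have inner product in $[0,1/T]$, because distinct polynomials of degree less than $T$ agree at fewer than $T$ points.

For $v\in\mathbb F_P^T$, let $\bp(v)=\sum_{t=1}^T\be(v_1,\dots,v_t)$. All these vectors belong to
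\[
W=\{\bw\in\R^n:\ \|\bw\|_2\le\sqrt T,\ \|\bw\|_{3/2}\le T\}.
\]
Let $X$ be the convex hull of $W/a$ and all the vectors $\pm\bp(v)$. Define $U$ in the same way, with $b$ in place of $a$. Proposition~\ref{prop:calculus} gives $\umd(W)\le C$. Since $W/a\subseteq X\subseteq W$, we get $\beta(X)\le\umd(X)\le Ca$. Likewise, $\beta(U)\le Cb$.

\emph{A random game.}
Draw $v,v'\in\mathbb F_P^T$ independently and uniformly, subject to $v_1'=0$. Put $\bphi_t=\be(v_1,\dots,v_t)$, $\bpsi_t=\be(v_1',\dots,v_t')$ and $\bphi_0=\mathbf 0$. With $\kappa=ab/(32T)$ and $\nu=P^{-2/5}$, set
\[
\bb=\mathbf 0,\qquad\bq=\kappa\bpsi_1,\qquad\mB_0=\kappa\sum_{t=1}^T(\bphi_{t-1}-\bphi_t)\bpsi_t^\top,\qquad\mB=\mB_0+\nu\mathbf G.
\]
Here $\mathbf G$ is an independent matrix of independent standard normal entries. The vector $\bq$ is not random.

Let $\eta=\nu\max_{\bx,\bu\in W}\bx^\top\mathbf G\bu$. By Chevet's inequality \cite[Theorem 8.7.1]{Ver}, the expected maximum is at most $C$ times the product of the Euclidean radius and the Gaussian width of $W$. The radius is at most $\sqrt T$, and the width is at most $CTn^{1/3}$ by H\"older's inequality. Hence
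\begin{equation}\label{eq:eta}
\E\eta\le CT^{5/2}P^{-1/15}.
\end{equation}

\emph{The range.}
Write $\xi_t=\bphi_t^\top\bx$ and $\zeta_t=\bpsi_t^\top\bu$. Then $\bx^\top\mB_0\bu=\kappa M(\xi,\zeta)$, where
\[
M(\xi,\zeta)=\sum_{t=1}^T(\xi_{t-1}-\xi_t)\zeta_t,\qquad\xi_0=0.
\]
Call a vector in $\R^T$ a \emph{step} if it is zero or has the form $\pm(1,\dots,1,0,\dots,0)$. Let $r_a=\sqrt T/a\ge1$ and $r_b=\sqrt T/b\ge1$. If $\bx\in W/a$, then $\|\xi\|_2\le r_a$. If $\bx$ is one of the vectors $\pm\bp(\cdot)$, then $\xi$ is within distance $T^{-1/2}$ of a step. In both cases, $\xi$ is a step plus a vector of norm at most $r_a$. The same holds for $\zeta$ with $r_b$.

We always have $|M|\le2\|\xi\|_2\|\zeta\|_2$. If $\xi$ is a step, then $|M|\le2\|\zeta\|_\infty$. If $\zeta$ is a step, then $|M|\le\|\xi\|_\infty$. By bilinearity, on all of $X\times U$,
\[
|\bx^\top\mB_0\bu|\le\kappa\bigl(2r_ar_b+2(1+r_b)+r_a\bigr)\le7\kappa r_ar_b=7/32.
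\]
Since $X-X=2X$ and $U-U=2U$, it follows that $\omega\le7/8+4\eta$.

\emph{The error.}
Without the noise, the payoff is identically zero at $\bx=\bp(v)$, and it equals $\kappa(1-\bphi_T^\top\bx)$ at $\bu=\bp(v')$. The error of $\hat\bx$ is therefore at least $\kappa(1-\bphi_T^\top\hat\bx)-2\eta$. On the event
\begin{equation}\label{eq:event}
\eta\le\kappa/8\quad\text{and}\quad\bphi_T^\top\hat\bx\le1/2,
\end{equation}
we have $\omega\le1$, and the error is at least $\kappa/4\ge ab/(256N)$. We show that \eqref{eq:event} has probability at least $3/4$ for every deterministic method. Averaging over the seed and then fixing $\mB$ proves the theorem.

\emph{What the method learns.}
List $\bpsi_1,\bphi_1,\bpsi_2,\bphi_2,\dots,\bpsi_T,\bphi_T$ as $\bw_1,\dots,\bw_{2T}$. Then $\mB_0=\sum_{j=1}^{2T-1}\mathbf R_j$, where $\mathbf R_j$ is $\pm\kappa$ times an outer product of $\bw_j$ and $\bw_{j+1}$. For $j\ge2$, given the earlier vectors in the list, $\bw_j$ is uniform on a set of $P$ orthonormal vectors.

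We may assume that the method makes exactly $2N$ products and that its query vectors on each side are orthonormal. Suppose that the $k$th product is $\mB^\top\bx_k$; the other case is symmetric. Let $\Pi_k$ be the projection orthogonal to the earlier query vectors on the other side. The only new information is $\by_k=\Pi_k\mB^\top\bx_k$. The linear functionals of $\mathbf G$ in $\by_k$ are orthogonal to those already observed. So, given $v,v'$ and $\by_1,\dots,\by_{k-1}$, the vector $\by_k$ is normal with mean $\Pi_k\mB_0^\top\bx_k$ and covariance $\nu^2\Pi_k$.

Let $\mathsf P$ be the joint law of $(v,v',\by_1,\dots,\by_{2N})$. Define a law $\mathsf Q$ in the same way, but with $\mB_0$ replaced by $\sum_{j\le k}\mathbf R_j$ in the mean of $\by_k$. Under $\mathsf Q$, the $k$th query depends on the strings only through $\bw_1,\dots,\bw_k$. By Bessel's inequality, $\E_{\mathsf Q}(\bw_j^\top\bx_k)^2\le1/P$ for $j>k$. Consequently,
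\[
\E_{\mathsf Q}\Bigl\|\sum_{j>k}\mathbf R_j^\top\bx_k\Bigr\|_2^2\le\frac{(2T\kappa)^2}{P}\le\frac{T^2}P.
\]
The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\le2N\cdot\frac{T^2}{2\nu^2P}=NT^2P^{-1/5}.
\]
Under $\mathsf Q$, the output depends on the strings only through $\bw_1,\dots,\bw_{2N+1}$, whereas $\bphi_T=\bw_{2N+2}$. Since $\|\hat\bx\|_2^2\le T$, we get $\E_{\mathsf Q}(\bphi_T^\top\hat\bx)^2\le T/P$.

By \eqref{eq:eta} and the inequalities of Markov and Pinsker, \eqref{eq:event} fails with probability at most
\[
CT^{7/2}P^{-1/15}+4T/P+\bigl(NT^2P^{-1/5}\bigr)^{1/2}.
\]
This is at most $1/4$ for a suitable prime $P$ bounded by a polynomial in $N$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The rate $O(1/N)$ for bilinear games does not require strongly convex regularizers of small range. It follows from a martingale inequality on each of the two sets, and the resulting bound is optimal in the worst case, within the range of Theorem~\ref{thm:lower}. Intersections of symmetric sets and the Lagrangian lifting cost only logarithmic factors. For standard sets, STCP turns this into an explicit algorithm for biaffine robust optimization.

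We have not optimized the power of the logarithm in Theorem~\ref{thm:explicit}, and we have not tested STCP numerically. We leave open the construction of explicit response rules for all the sets in Proposition~\ref{prop:calculus}. Constraints that are not biaffine will need a further idea, because Lemma~\ref{lem:main} relies on a coupling matrix that is the same in every iteration.

\appendix
\section{Proofs}
\begin{proof}[Proof of Proposition~\ref{prop:convert}]
Let $F(\bx)=\max\{0,f_1(\bx),\dots,f_m(\bx)\}$, so that $\max_{\bu\in U}L(\bx,\bu)=\bb^\top\bx+F(\bx)$.

(i) The value of the game is at most $\OPT/\Lambda$. Hence $\bc^\top\bar\bx+\Lambda F(\bar\bx)\le\OPT+\Lambda\epsilon$. The multiplier satisfies $\bc^\top\bx+\sum_i\lambda_i^*f_i(\bx)\ge\OPT$ on $X$, which gives $\bc^\top\bar\bx+\Lambda F(\bar\bx)/2\ge\OPT$. Subtracting yields $F(\bar\bx)\le2\epsilon$. The two inequalities then give $|\bc^\top\bar\bx-\OPT|\le\Lambda\epsilon$.

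(ii) For $\tau$ between the minimum and the maximum of $\bc^\top\bx$ on $X$, add the constraint $\bc^\top\bx-\tau\le0$, whose left side lies in $[-1,1]$. Take $\bb=\mathbf 0$ and solve the lifted game to gap $\epsilon/2$. The proofs of the gap bounds do not use feasibility, so they apply for every such $\tau$.

Accept $\tau$ if the output $\bar\bx$ violates no constraint by more than $\epsilon/2$. This can be checked from $\mB^\top\bar\bx$. If $\tau\ge\OPT$, the game has value zero and $\tau$ is accepted. Start with the upper end of the interval and then bisect, keeping an accepted upper end and a lower end that is at most $\OPT$. After $\lceil\log_2(2/\epsilon)\rceil$ bisections, the two ends differ by at most $\epsilon/2$. The point found at the upper end has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calculus}]
For a normed space $E$ and $1<p<\infty$, let $u_p(E)$ be the UMD constant defined with $p$th moments, so that $\umd=u_2$. We use the following facts from \cite[Section 4.2]{HNVW}. Hilbert spaces have $u_2=1$. The constant $u_p$ does not increase on passing to a subspace or a quotient. Finally,
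\[
u_q(E)\le C\,(q/p+q'/p')\,u_p(E),
\]
where primes denote conjugate exponents. In particular, $u_2\le Cu_p$ and $u_p\le Cp^*u_2$. We also use that the Schatten class $S_p$ has $u_p(S_p)\le Cp^*$ \cite{Ran}.

The constant $u_p$ of an $\ell_p$ direct sum is the largest $u_p$ of its summands, as one sees by adding $p$th powers. Hence an $\ell_p$ sum of $E_1,\dots,E_K$ has
\[
u_2\le Cp^*\max_ku_2(E_k).
\]
If $p\in[1,\infty]$ and $p^*>2+\ln K$, the $\ell_p$ norm on $\R^K$ is within a factor $e$ of an $\ell_r$ norm with $r^*=2+\ln K$. So $p^*$ can be replaced by $\min\{p^*,\ln2K\}$. The same comparison applies to singular values. This proves (i).

For (ii), a product is the unit ball of an $\ell_\infty$ sum. An intersection corresponds to the diagonal subspace of that sum, and a Minkowski sum to a quotient of it. The convex hull of a union corresponds to a quotient of the $\ell_1$ sum. A linear image also corresponds to a quotient.

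For (iii), we claim that
\begin{equation}\label{eq:liftnorm}
\|\bu\|_U\le\sum_i\bigl(\|\bw_i\|_{Z^i}+|\mu_i|\bigr)\le4\|\bu\|_U\qquad\text{for }\bu=(\bw_i,\mu_i)_i\in\operatorname{span}(U-U).
\end{equation}
The convex set $U-U$ contains each vector whose only nonzero block is $(\bz_i-\bz_i',0)$ or $(\mathbf 0,\pm1)$, where $\bz_i,\bz_i'\in Z^i$. This gives the first inequality. Since $\mathbf 0\in Z^i$, the middle expression is at most $2$ on $U$, which gives the second. Thus $\|\cdot\|_U$ is within a factor $4$ of an $\ell_1$ sum of $2m$ norms, and (iii) follows.
\end{proof}

\end{document}
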